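\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hs}{\widehat{s}'}

\title{Bounding Next-State Errors with a Single Bellman Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deterministic environment, an approximate value function can be inverted to predict the next state. \citet{adamczyk} bounded the error of this prediction by $(1+\gamma)\varepsilon/(\gamma L)$, where $\varepsilon$ is the value error, $\gamma$ the discount factor and $L$ a reverse Lipschitz constant. We prove this bound with one subtraction and one use of the reverse Lipschitz inequality. The derivatives, the diagram and the worst-case reasoning of the original argument are not needed. The same subtraction gives the companion theorem on exact recovery in discrete spaces. An example shows that the constant in the error bound is optimal.
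\end{abstract}

\section{Introduction}
A value function in reinforcement learning (RL) records more than the quality of each action. When transitions are deterministic, the Bellman equation reveals the value of the next state, and if different states have different values, it reveals the state itself. \citet{adamczyk} showed that this inference tolerates errors in the value function. The main theorem of that paper bounds the distance between the predicted and true successors. A second theorem gives exact recovery when the state values are separated by a gap.

In this work, we obtain both theorems from one observation: the Bellman residual of a candidate successor equals, up to $\varepsilon+\varepsilon/\gamma$, the difference in value between that candidate and the true successor. Each theorem then takes one line.

\subsection{Motivation}
The original proof of the main theorem bounds two value errors and carries each into the state space separately. It takes the smallest slope as the worst case, turns each error into a displacement using a derivative and a diagram, and argues that the displacements add. These steps presuppose a differentiable value function on a line.

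We combine the errors while they are still real numbers, and pass to the state space only once. The passage is then the definition of the reverse Lipschitz property, so the geometric part of the proof disappears. What remains is valid in any metric space.

\section{Background}
This section fixes notation and recalls the assumptions and definitions of \citet{adamczyk}. No result of that paper is used in our proofs.

\subsection{Reinforcement Learning}
Take a Markov decision process with states $\s$, discrete actions $\A$, a bounded reward $r$ and a discount factor $\gamma\in(0,1)$. The distance $|x-z|$ between states may come from any norm, or be any metric. Fix a policy $\pi$, and let $Q=Q^\pi$ and $V=V^\pi$ be its value functions. They satisfy
\begin{equation}\label{eq:bellman}
Q(s,a)=r(s,a)+\gamma\,\mathbb{E}_{s'\sim p(\cdot|s,a)}V(s'),
\qquad
V(x)=\mathbb{E}_{b\sim\pi(\cdot|x)}Q(x,b),
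\end{equation}
where $p$ is the transition kernel.

\subsection{Preliminaries}
Two assumptions are in force throughout.
\begin{assumption}
Each pair $(s,a)$ has a single successor, $s'=f(s,a)$.
\end{assumption}
\begin{assumption}
Both $r$ and $\gamma$ are available when predicting $s'$.
\end{assumption}

\begin{definition}[Reverse Lipschitz and Separable Functions]
Let $L,\delta>0$. A function $W:\s\to\mathbb{R}$ is \emph{reverse Lipschitz} with constant $L$ if $|W(x)-W(z)|>L|x-z|$ whenever $x\neq z$. It is \emph{$\delta$-separable} if $|W(x)-W(z)|>\delta$ whenever $x\ne z$.
\end{definition}

\begin{definition}[Accuracy]
For $\varepsilon>0$, an estimate $\hQ$ is \emph{$\varepsilon$-accurate} if $|\hQ-Q|\le\varepsilon$ on $\s\times\A$.
\end{definition}

The associated state value is $\hV(x)=\mathbb{E}_{b\sim\pi(\cdot|x)}\hQ(x,b)$, and averaging gives $|\hV-V|\le\varepsilon$. We need nothing else about $\hV$, so for an optimal policy one may equally use $\hV(x)=\max_b\hQ(x,b)$.

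\section{Prior Work}
The inversion method, both theorems and their constants are due to \citet{adamczyk}, as are the two error terms $\varepsilon$ and $\varepsilon/\gamma$. That paper contains the only earlier proof of the main theorem that we know of.

The closest later work is that of \citet{letcher}, who recover dynamics from the values of several goals by minimizing a Bellman residual. Their Theorem~2(b) gives exact recovery in finite deterministic environments by matching to the nearest value, assuming a gap in the estimated values. The continuous-state results described in their main text concern uniqueness from exact values. \citet{batra} studies what can be identified from optimal actions alone.

Our tools are standard. Dividing a residual by a lower Lipschitz constant is the usual way to bound the error in solving an equation; see \citet{lim} for an instance in signal recovery. The discrete argument is decoding within half the minimum distance \citep{hamming}, and we claim no new idea there. Our contribution is the shorter proof of the main theorem, together with an account of its scope and sharpness.

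\section{Results}
Fix an $\varepsilon$-accurate $\hQ$ and a pair $(s,a)$ with successor $s'$. Define the residual of a candidate successor $x$, and a tolerance $\eta$, by
\begin{equation*}
R(x)=\hV(x)-\frac{\hQ(s,a)-r(s,a)}{\gamma},
\qquad
\eta=\varepsilon+\frac{\varepsilon}{\gamma}.
\end{equation*}
The residual can be computed without knowing $f$. Adamczyk's inversion formula, applied to the estimated values, predicts a state $\hs\in\hV^{-1}\big((\hQ(s,a)-r(s,a))/\gamma\big)$. In our notation, $R(\hs)=0$.

Equation~\eqref{eq:bellman} gives $V(s')=(Q(s,a)-r(s,a))/\gamma$. Subtracting, we find
\begin{equation}\label{eq:identity}
V(x)-V(s')-R(x)=\big(V(x)-\hV(x)\big)+\frac{\hQ(s,a)-Q(s,a)}{\gamma},
\end{equation}
and the right-hand side is at most $\eta$ in absolute value. Taking $x=s'$ shows that $|R(s')|\le\eta$, which also bounds $\hV(x)-\hV(s')-R(x)=-R(s')$. This proves the following.

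\begin{proposition}\label{prop:residual}
For $W=V$ and for $W=\hV$, every state $x$ satisfies
\begin{equation}\label{eq:key}
\big|W(x)-W(s')-R(x)\big|\le\eta.
\end{equation}
\end{proposition}

\subsection{Theory for Continuous Spaces}
The statement of Theorem~1 in \citet{adamczyk} attaches the reverse Lipschitz constant to the estimate, while its proof applies it to the true state value. We cover both readings.\footnote{As in the original definition and proof, the hypothesis concerns a \emph{state} value. Imposing it on each $Q(\cdot,b)$ would not suffice. With $\s=[-1,1]$, actions $b=\pm1$, reward $r(x,b)=bx$ and the uniform policy, one has $V=0$ and $Q=r$ for every choice of dynamics.}

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\begin{theorem}[Next-State Error]\label{thm:main}
Let $\hQ$ be $\varepsilon$-accurate, and let $V$ or $\hV$ be reverse Lipschitz with constant $L$. Then $|s'-x|<(\eta+|R(x)|)/L$ for every state $x$. In particular, any $\hs$ with $R(\hs)=0$ satisfies
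\begin{equation}\label{eq:bound}
|s'-\hs|<\frac{1+\gamma}{\gamma L}\,\varepsilon.
\end{equation}
\end{theorem}
\end{tcolorbox}

Inequality~\eqref{eq:bound} is the original bound, with the same constant and the same strict inequality. The proof, given in the Appendix, places the reverse Lipschitz inequality next to Eq.~\eqref{eq:key}. It uses neither continuity nor differentiability. The bound for general $x$ also certifies the output of a solver that stops early.

The original paper gives no rule for choosing $\hs$ when $R$ has no zero, as can happen if $\hV$ jumps or the target lies outside its range. The following supplement is not needed for Theorem~\ref{thm:main}. It shows that nothing is lost in the setting of the original proof, where $V$ is differentiable on an interval.

\begin{proposition}\label{prop:noroot}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\s$ is connected and the reverse Lipschitz function is continuous. Then a state $\hs$ satisfying Eq.~\eqref{eq:bound} can be selected from $R$, $\gamma$ and $\varepsilon$ alone, even if $R$ has no zero.
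\end{proposition}

\subsection{Theory for Discrete Spaces}
Replacing the reverse Lipschitz inequality by separability gives Theorem~2 of \citet{adamczyk}.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\begin{theorem}[Exact Recovery]\label{thm:discrete}
Let $\hQ$ be $\varepsilon$-accurate, and let $V$ or $\hV$ be $\delta$-separable, with $\varepsilon\le\delta/(2\gamma^{-1}+2)$. Then for every $(s,a)$, the successor $s'$ is the unique minimizer of $|R|$. Hence $f$ can be recovered exactly.
\end{theorem}
\end{tcolorbox}

The original proof selects the two closest state values, transfers their gap from $V$ to $\hV$, and compares the remaining gap with an uncertainty interval. The proof in the Appendix needs none of these steps. It also allows equality in the condition on $\varepsilon$.

\section{Examples}
We test the results on a pair of environments that can be solved by hand. Using two indistinguishable environments and an off-policy action to obtain a lower bound follows \citet[Appendix C.3.2]{letcher}, who do so for finite state spaces.

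For $K>L$, put
\begin{equation*}
\rho=\frac{(1+\gamma)\varepsilon}{\gamma K},
\qquad
\kappa=\frac{(1-\gamma)\varepsilon}{\gamma K}.
\end{equation*}
Let $\s\subseteq[-\rho,\rho]$ contain $\pm\kappa$ and $\pm\rho$. The Appendix constructs two environments on $\s$ that satisfy the hypotheses of Theorem~\ref{thm:main} and share $\hQ$, $r$, $\pi$ and $\gamma$. The same action leads to $\rho$ in one and to $-\rho$ in the other, yet a predictor must give the same answer in both.

First take $\s=[-\rho,\rho]$. Every answer has error at least $\rho=\eta/K$ in one environment. Since $K$ may be arbitrarily close to $L$, no predictor improves the constant in Eq.~\eqref{eq:bound}.

Next take $\s=[-\rho,-\kappa]\cup[\kappa,\rho]$, on which the residual has no zero. Every answer in $\s$ has error at least $\rho+\kappa=2\varepsilon/(\gamma K)$ in one environment. This exceeds $\eta/L$ when $K<2L/(1+\gamma)$. Thus Eq.~\eqref{eq:bound} cannot hold unconditionally for predictions in $\s$. One needs the inverse to exist, as the inversion formula presupposes, or some regularity such as that of Proposition~\ref{prop:noroot}.

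\section{Discussion}
The continuous and discrete theorems use the same fact about RL, namely Eq.~\eqref{eq:identity}. They differ only in the lower bound assumed for $|W(x)-W(s')|$.

This also makes them easy to extend to several tasks, a direction proposed by \citet{adamczyk} and developed by \citet{letcher}. For finitely many tasks with common dynamics and discount factor, collect the values and residuals into vectors, and measure them in the maximum norm. The proofs of Proposition~\ref{prop:residual} and of both theorems are unchanged, and only the vector of values has to distinguish states.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{theorem*}
Let $\hQ$ be $\varepsilon$-accurate, and let $W\in\{V,\hV\}$ be reverse Lipschitz with constant $L$. Then $|s'-x|<(\eta+|R(x)|)/L$ for every state $x$. In particular, Eq.~\eqref{eq:bound} holds when $R(\hs)=0$.
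\end{theorem*}

\begin{proof}
If $x=s'$, the claim holds because $\eta>0$. Otherwise, the reverse Lipschitz inequality and Eq.~\eqref{eq:key} give
\begin{equation*}
L\,|s'-x|<|W(x)-W(s')|\le\eta+|R(x)|. \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noroot}}
\begin{proposition*}
If in addition $\s$ is connected and $W$ is continuous, a state $\hs$ satisfying Eq.~\eqref{eq:bound} can be selected from $R$, $\gamma$ and $\varepsilon$ alone.
\end{proposition*}

\begin{proof}
Write $D(x)=W(x)-W(s')$. As in the previous proof, it suffices to select $\hs$ with $|D(\hs)|\le\eta$. By Eq.~\eqref{eq:key}, we have $D\le\eta$ on $\{R\le0\}$ and $D\ge-\eta$ on $\{R\ge0\}$.

If both sets are nonempty, their closures meet, since they cover the connected space $\s$. Select $\hs$ in both closures. Continuity of $D$ gives $|D(\hs)|\le\eta$.

Otherwise $R$ has constant sign. Since $\gamma<1$, we have $\eta-2\varepsilon>0$, so we may select $\hs$ with
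\begin{equation*}
|R(\hs)|\le\inf_{x\in\s}|R(x)|+\eta-2\varepsilon.
\end{equation*}
If $R>0$, then $D(\hs)\ge-\eta$ as noted above, and $|W-\hV|\le\varepsilon$ gives
\begin{equation*}
D(\hs)\le\hV(\hs)-\hV(s')+2\varepsilon=R(\hs)-R(s')+2\varepsilon\le\eta.
\end{equation*}
If $R<0$, then $D(\hs)\le\eta$, and in the same way $-D(\hs)\le R(s')-R(\hs)+2\varepsilon\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}
\begin{theorem*}
Let $\hQ$ be $\varepsilon$-accurate, and let $W\in\{V,\hV\}$ be $\delta$-separable, with $\varepsilon\le\delta/(2\gamma^{-1}+2)$. Then $s'$ is the unique minimizer of $|R|$.
\end{theorem*}

\begin{proof}
The condition on $\varepsilon$ says that $\delta\ge2\eta$. For $x\ne s'$, applying Eq.~\eqref{eq:key} at $x$ and at $s'$ gives
\begin{equation*}
|R(x)|\ge|W(x)-W(s')|-\eta>\delta-\eta\ge\eta\ge|R(s')|. \qedhere
\end{equation*}
\end{proof}

\section{Appendix: Examples}
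Let $\A=\{0,1\}$, and let $\pi$ always choose action $0$. For $\sigma\in\{-1,+1\}$, define an environment by
\begin{equation*}
r(x,0)=Kx,\qquad r(x,1)=0,\qquad f_\sigma(x,0)=-\sigma\kappa,\qquad f_\sigma(x,1)=\sigma\rho.
\end{equation*}
Under $\pi$, the agent moves to $-\sigma\kappa$ and stays there. Therefore
\begin{align*}
Q_\sigma(x,0)=V_\sigma(x)&=Kx-\frac{\gamma}{1-\gamma}\,\sigma K\kappa=Kx-\sigma\varepsilon,\\
Q_\sigma(x,1)=\gamma V_\sigma(\sigma\rho)&=\sigma\gamma(K\rho-\varepsilon)=\sigma\varepsilon.
\end{align*}
The single estimate $\hQ=r$ is thus $\varepsilon$-accurate in both environments. The functions $V_\sigma$ and $\hV(x)=Kx$ have slope $K>L$, so all are reverse Lipschitz with constant $L$. For action $1$ at any state, the residual is $R(x)=Kx$ and the successor is $\sigma\rho$, as claimed.

\end{document}
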